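# Adaptive Influence Maximization under Linear Thresholds and $d$-Round Feedback: Polynomial Hardness, Matched by Greedy on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive influence maximization problem of Tong and Wang, $k$ seeds are chosen one at a time, and $d$ diffusion rounds are observed between consecutive choices. We study this problem in the Linear Threshold model, whose non-adaptive version has a $(1-1/e)$-approximation. Let $n$ be the number of nodes and let $\rho=\min\{kd,\sqrt{n/k}\}$. On acyclic networks, the greedy policy is within a factor $O(\rho\log^2 n)$ of the best policy. Conversely, for every $\varepsilon>0$ and all polynomial growth rates of $k$ and $d$, no polynomial-time policy achieves the factor $n^{-\varepsilon}\rho$ on these networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Barring this inclusion, the optimal approximation exponent in $n$ is $1/3$ on acyclic networks for every fixed $d$, and it is $1/2$ on arbitrary networks under full-adoption feedback.

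## 1 Introduction

Kempe, Kleinberg and Tardos [2] gave a common treatment of two diffusion models, Independent Cascade (IC) and Linear Threshold (LT). In both, influence is a submodular function of the seed set, and greedy selection gives a $(1-1/e)$-approximation. This paper shows that the two models differ sharply once seeds are chosen adaptively.

**Model and Problem Formulation.** We use the feedback model of Tong and Wang [1]. A policy places one seed, watches the diffusion for $d$ rounds, and repeats until $k$ seeds are placed. The aim is to maximize the expected number of nodes that eventually become active. This is the $(k,d)$ adaptive influence maximization problem, or $(k,d)$-AIM. The case $d=\infty$ is full-adoption feedback.

**The State-of-the-art.** Under IC with $d=\infty$, greedy is a $(1-1/e)$-approximation [3]. For finite $d$, the guarantee in [1] is $1-e^{-1/\alpha}$, where the *regret ratio* $\alpha$ measures what is lost by seeding without waiting. A footnote in [1] asserts that its results extend to LT. Since $\alpha=1$ when $d=\infty$, this would give the ratio $1-1/e$ under LT. However, LT is not adaptive submodular [4]. We know of no published proof of a constant factor for adaptive LT seeding, and of no published result excluding one.

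**This Paper.** Let $\rho=\min\{kd,\sqrt{n/k}\}$. We prove the following for LT.

- For all polynomial growth rates of $k$ and $d$, the problem is NP-hard to approximate within $n^{-\varepsilon}\rho$, even on acyclic networks. This gives hardness $n^{1/2-\varepsilon}$ for $d=\infty$ and $n^{1/3-\varepsilon}$ for $d=1$.
- Greedy can lose the same factor, with no complexity assumption. Thus the guarantee of [1] does not extend to LT. Its IC analysis is unaffected.
- Greedy is within $O(\sqrt{(n/k)\log n})$ of optimal on every network, and within $O(kd\log^2 n)$ on acyclic networks. The same bounds hold for the best seed set chosen in advance.

On acyclic networks, these results determine the worst-case value of waiting up to $n^{\varepsilon}$. It grows linearly with the duration $kd$ of the campaign until it reaches $\sqrt{n/k}$, and it is computationally hard to collect.

**Road Map.** Sec. 2 discusses earlier work, and Sec. 3 fixes the model. Sec. 4 states and proves the theorems. Secs. 5 and 6 give open questions and conclusions. The proofs of four lemmas follow the references.

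## 2 Related Work

Golovin and Krause [3] introduced adaptive submodularity and applied it to IC. Yuan and Tang [6] and Tong and Wang [1] studied seeding while earlier cascades are still spreading. Peng and Chen [7] obtained a constant factor for IC when only the out-edges of seeds are revealed. Their model differs from $d=1$, where older cascades continue to be observed.

The ratio between the adaptive and non-adaptive optima is the *adaptivity gap*. For IC with full adoption, D'Angelo, Poddar and Vinci [8] bounded it by $\lceil n^{1/3}\rceil$. De Azevedo and Hennebelle [5] improved this to $O(\log n/\log\log n)$ and asked about LT. Their bound and the argument of Lemma 1 below give greedy a sublogarithmic factor under IC for every $d$.

The closest work is that of Chen, Peng, Schoenebeck and Tao [4]. They showed that adaptive greedy attains $1-1/e$ of the non-adaptive optimum. They also showed that the adaptivity gap is unbounded for general triggering models, and left the LT case open. The idea of using feedback to locate a live path in a tree appears in their construction.

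Non-adaptive LT seeding is APX-hard on acyclic networks [9]. Polynomial hardness is known for non-submodular diffusion [2], [10], where Schoenebeck and Tao amplify a small local synergy through many layers. We also amplify through layers. Our local rules are linear, and the synergy comes from what the policy can observe.

We use several tools from elsewhere.

- Our rooms are Wright–Fisher populations.
- Lemma 2 follows the product argument for decision trees in [13].
- The general upper bound uses the tree-graph method of Aizenman and Newman [11] and a seed-splitting step from [8]. Its removal of influential nodes is related to depletion in [5].
- The acyclic upper bound uses the beta–gamma identities familiar from Dirichlet environments [12].

## 3 Preliminaries

### 3.1 LT Model and Adaptive Seeding Process

**Definition 1 (LT Model).** A network is a directed graph on $n\ge2$ nodes with positive edge weights satisfying $\sum_u w(u,v)\le1$. Write $w(X,v)=\sum_{u\in X}w(u,v)$. Each node has an independent threshold, uniform on $(0,1]$. In each round, an inactive node becomes active if the weight of its active in-neighbors reaches its threshold.

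**Definition 2 (Parents and Lineages).** In an equivalent description [2], each node $v$ independently chooses the *parent* $p(v)=u$ with probability $w(u,v)$, and has no parent with the remaining probability. The edge $(p(v),v)$ is *live*. The *lineage* of $x$ is $x,p(x),p(p(x)),\dots$. A node eventually becomes active exactly when its lineage contains a seed. A simple path $P$ is live with probability $w(P)$, the product of its weights.

**Definition 3 ($(\pi,k,d)$-process).** Let $k\le n$. The following step is performed $k$ times: the policy $\pi$ activates a node, and $d$ rounds take place. In each round, the policy learns which out-edges of active nodes are live. After the last step, the diffusion runs to its end. The expected number of active nodes is $F(\pi,k,d)$.

As in [1], a policy may select an active node, which wastes the seed. The *history* consists of all choices and observations so far. Let $X$ be the set of nodes whose out-edges have been observed. Given the history, the parents of the inactive nodes are independent, and for inactive $u$,

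$$\Pr[p(u)=v\mid\text{history}]=\frac{w(v,u)}{1-w(X,u)}\qquad(v\notin X).\tag{1}$$

Let $\sigma(S)$ be the expected influence of a fixed set $S$. Put
$$\mathrm{OPT}_0=\max_{|S|\le k}\sigma(S),\qquad \mathrm{OPT}(k,d)=\max_\pi F(\pi,k,d).$$

**Definition 4 (Greedy Policy $\pi_g$).** At each step, $\pi_g$ selects a node maximizing the conditional expected increase in the eventual number of active nodes.

### 3.2 Basic Facts

**Lemma 1.**

(a) $\mathrm{OPT}(k,d)\le\mathrm{OPT}(k,\infty)$. The latter is attained by a deterministic policy that depends only on the active set and the step number. Under such a policy, the law of the active sets is unchanged if some nodes use thresholds and the others use parents.

(b) (cf. [4]) $F(\pi_g,k,d)\ge(1-1/e)\mathrm{OPT}_0$.

*Proof.* (a) Every observed edge leaves a node reachable from the seeds by live edges, so a full-adoption policy can simulate any $d$. By (1), full-adoption seeding is a finite Markov decision process on active sets. Suppose the active in-weight of an inactive node rises from $y$ to $y'$. In both descriptions, the node is activated independently with probability $(y'-y)/(1-y)$.

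(b) Given the history, eventual influence is a monotone submodular function of the seeds. The greedy gain is therefore at least $1/k$ of the difference between the conditional influences of an optimal fixed set and of the current seeds. Taking expectations gives the usual greedy recursion. ∎

By (1), the greedy gains can be estimated by sampling. This implements $\pi_g$ in polynomial time with an arbitrarily small constant loss in (b).

**Lemma 2.** Let $G_1,\dots,G_r$ be disjoint networks. Let $Z_i\in[0,1]$ be determined by the seeds placed in $G_i$ and their outcomes. Suppose that every full-adoption policy on $G_i$ alone has $\mathbb E Z_i\le z$. Then, for $t>0$, every full-adoption policy on their union satisfies
$$\Pr\Big[\sum_i Z_i\ge(z+t)r\Big]\le e^{-2t^2r}.$$

*Proof.* For a history of $G_i$, let $V_i$ be the supremum of the conditional expectation of $e^{4tZ_i}$ over all continuations, including stopping. Each step changes only one $V_i$, so $\prod_iV_i$ is a supermartingale. By Hoeffding's lemma, its initial value is at most $e^{(4tz+2t^2)r}$. Its final value is at least $e^{4t\sum_i Z_i}$. Apply Markov's inequality. ∎

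## 4 AIM Problem and Greedy Strategy under LT

### 4.1 Problem Statement

**Problem 1 ($(k,d)$-AIM under LT).** Given an LT network, $k$ and $d$, find a policy maximizing $F(\pi,k,d)$.

A policy has *factor* $\alpha$ if $F(\pi,k,d)\ge\mathrm{OPT}(k,d)/\alpha$. Throughout, $\rho=\min\{kd,\sqrt{n/k}\}$.

### 4.2 Main Results

**Theorem 1.** Fix $\varepsilon>0$, a rational $\beta\in[0,1)$, and a rational or infinite $\gamma\ge0$, with $\beta+\gamma>0$. Let $d$ be any fixed positive integer if $\gamma=0$, let $d=\lceil n^\gamma\rceil$ if $0<\gamma<\infty$, and let $d=\infty$ if $\gamma=\infty$. Consider acyclic LT networks with budgets $n^\beta\le k\le n^{\beta+\varepsilon}$.

(i) Approximating $\mathrm{OPT}(k,d)$ within $n^{-\varepsilon}\rho$ is NP-hard. No randomized polynomial-time policy has this factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(ii) There are arbitrarily large such instances with $\mathrm{OPT}(k,d)\ge n^{-\varepsilon}\rho\cdot F(\pi_g,k,d)$.

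**Theorem 2.** For every LT network and all $k$ and $d$,
$$\mathrm{OPT}(k,d)\le O\big(\sqrt{(n/k)\log n}\big)\cdot\mathrm{OPT}_0.$$
If the network is acyclic, then also
$$\mathrm{OPT}(k,d)\le O(kd\log^2n)\cdot\mathrm{OPT}_0.$$
By Lemma 1(b), the greedy policy has the same factors.

We have $\rho^3\le nd$ and $\rho\le\sqrt n$. Taking $\beta=\max\{0,(1-2\gamma)/3\}$ in Theorem 1 therefore gives the following exponents of $n$, in the worst case over $k$.

| Feedback | Hardness | Greedy, acyclic networks | Greedy, all networks |
|---|---|---|---|
| fixed $d$ | $1/3$ | $1/3$ | at most $1/2$ |
| $d=\lceil n^\gamma\rceil$, $0<\gamma<1/2$ | $(1+\gamma)/3$ | $(1+\gamma)/3$ | at most $1/2$ |
| $\gamma\ge1/2$, including $d=\infty$ | $1/2$ | $1/2$ | $1/2$ |

**Remark 1.** Take $\beta=0$ and $0<\gamma\le1/2$. On large instances of Theorem 1(ii), Theorem 2 and Lemma 1(b) give $\mathrm{OPT}(k,d)\ge dn^{-3\varepsilon}\,\mathrm{OPT}(k,1)$. Waiting $d$ times longer can thus multiply the optimal influence by almost $d$.

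### 4.3 Proof of Theorem 1

The network begins with *testers*. They turn an NP-hard question into a small difference in the number of seeds needed to activate all their outputs. A long sequence of *stages* then magnifies this difference.

Left alone, each stage passes on a $1-1/D$ share of the activity it receives, in expectation, where $D$ is a large parameter. If its input is entirely active, feedback shows where the loss occurred, and a few seeds repair it. If a small fraction $\zeta$ of the input is inactive, there are too many candidates for the repair, and the activity decays.

#### 4.3.1 Parameters

We reduce from the following NP-complete form of Feedback Arc Set [14]. Given a simple digraph $H$ on $\{1,\dots,m\}$ and an integer $0\le K\le m^2$, decide whether some ordering of the vertices has at least $K$ forward arcs.

Choose a constant integer $Q\ge40/\varepsilon$ and set
$$R=\lceil\beta Q\rceil+3,\qquad L=\big\lfloor\min\{(\beta+\gamma)Q,\ (Q-R-4)/2\}\big\rfloor .$$
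We take $Q$ large enough that $L\ge30$. Define
$$D=m^{8(L+1)},\qquad n=D^Q,\qquad r=D^R,\qquad N=rD^4,$$
$$\delta=m^{-6},\qquad\zeta=\frac{\delta}{4m},\qquad c=m-K\delta,\qquad k=\lfloor(c+\delta/2)N\rfloor .$$

All estimates below are for sufficiently large $m$, which we ensure by adding isolated vertices to $H$. The definitions give
$$N\le k\le rD^5,\qquad n^\beta\le k\le n^\beta D^9,\qquad rd\ge D^L,\qquad rD^{2L+4}\le n,\qquad\rho\le D^{L+11}.\tag{2}$$
For the last inequality, use $kd\le D^{(\beta+\gamma)Q+10}$ and $\sqrt{n/k}\le D^{(Q-R-4)/2}$.

A quantity is *negligible* if it is $O(\exp(-D^a))$ for a constant $a>0$. We write $\nu$ for such a quantity, which may change from line to line.

#### 4.3.2 The Network

**Definition 5 (Tester).** A tester has nodes $a_i,b_i$ for $1\le i\le m$. Each arc $(i,j)$ of $H$ gives an edge $(a_i,b_j)$ of weight $\delta$. An edge $(a_j,b_j)$ brings the total in-weight of $b_j$ to $1$.

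The *cost* of a run on a tester is the number of inactive nodes seeded plus the number of $b$-nodes left inactive. It is at most $2m$.

**Lemma 3.** For a yes-instance, some policy activates all $b$-nodes with expected cost at most $c+\delta/8$. For a no-instance, every policy has expected cost at least $c+7\delta/8$.

*Proof.* See Sec. 7.1. ∎

**Definition 6 (Room).** The room over a set $X_0$ of $B$ nodes has new layers $X_1,\dots,X_{BD}$, each of $B$ nodes. Every node of $X_{t-1}$ has an edge of weight $1/B$ to every node of $X_t$. The room *coalesces* if all lineages from its last layer enter $X_0$ at the same node.

**Definition 7 (Relay).** A relay of height $0$ over an input set $I$ is a single node, called a *sensor*. It receives weight $(1-1/D)/|I|$ from each node of $I$, and it is its own output. A relay of height $j\ge1$ consists of $D$ disjoint relays of height $j-1$ over $I$, called its *children*, and a room over the union of their outputs. Its outputs are the last layer of this room.

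A relay of height $j$ has $D^j$ sensors, $D^j$ outputs and at most $2D^{2j+1}$ nodes. Its paths have at most $2D^{j+1}$ nodes.

The whole network has four parts.

1. Stage $0$ consists of $N$ disjoint testers. Its outputs are all their $b$-nodes.
2. For each $j=16,\dots,L$ in turn, there are $D^2$ consecutive stages of height $j$. Each consists of $r$ disjoint relays of height $j$ over the outputs of the preceding stage. We number these stages $1,\dots,\Lambda$, where $\Lambda\le LD^2$.
3. Each of the $rD^L$ outputs of stage $\Lambda$ has $D^L$ private *followers*, joined to it by edges of weight $1$.
4. Isolated nodes bring the total to $n$. By (2), there are at least $n/2$ of them.

The network is acyclic and can be built in polynomial time. Two lineages stay apart throughout a room with probability $(1-1/B)^{BD}\le e^{-D}$. Hence all rooms coalesce except with negligible probability.

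#### 4.3.3 Yes-instances

**Lemma 4.** For a yes-instance, $\mathrm{OPT}(k,d)\ge rD^{2L}/2$.

*Proof.* First run the policy of Lemma 3 on each tester. One round of feedback per seed suffices for this. By Hoeffding's inequality, it uses at most $(c+\delta/4)N$ seeds except with negligible probability.

Then, for $\ell=1,\dots,\Lambda$, do the following until the budget runs out.

- Let $4D^{L+1}$ rounds pass, wasting seeds if necessary.
- Call a sensor of stage $\ell$ *suspect* if every relay containing it, at every height including $0$, has no active output. Seed all suspect sensors.

For a relay of positive height, its *chosen child* is the child met by the lineage of its first output. This child is uniform and is independent of the randomness inside the children. Following chosen children leads to a sensor, the relay's *founder*.

Suppose all rooms coalesce. Then all outputs of a relay descend from its founder. Assume inductively that the seeds placed before stage $\ell$ activate its entire input. After the wait, a relay in stage $\ell$ has no active output if its founder has no parent. Otherwise all its outputs are active. A founder without a parent is suspect, because it is also the founder of every smaller relay containing it. Seeding the suspects therefore activates all outputs of stage $\ell$.

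To count the suspects, fix a sensor. Let $E_i$ be the event that the relays of heights $0,\dots,i$ containing it all have founders without parents. We have $\Pr[E_0]=1/D$. We also have $\Pr[E_i\mid E_{i-1}]\le2/D$, since either the chosen child contains our sensor, or it is another child whose founder has no parent.

Thus, in a relay of height $j$, the expected number of sensors satisfying $E_j$ is at most $2^L/D$. By Markov's inequality, there are at most $\Lambda r$ suspects in total, except with probability $2^L/D+\nu$.

By (2), each wait wastes at most $4Dr$ seeds. With probability at least $1/2$, the policy therefore needs at most
$$(c+\delta/4)N+5LrD^3\le k$$
seeds and activates all $rD^{2L}$ followers. ∎

#### 4.3.4 No-instances

In this subsection, fix any full-adoption policy of the kind in Lemma 1(a) that uses at most $k$ seeds. Let sensors use thresholds, and let all other nodes use parents. Seeds placed on active nodes are ignored. Write $x_\ell$ for the final active fraction of the outputs of stage $\ell$.

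The next lemma bounds the output of a stage by a term that does not depend on the policy plus a small error.

**Lemma 5.** Let stage $\ell\ge1$ have height $j$. For each $y\in[0,1-\zeta]$, there are random variables $U_\ell(y),g_\ell(y)\in[0,1]$ with the following properties.

(a) If $x_{\ell-1}\le y$, then $x_\ell\le U_\ell(y)+g_\ell(y)$.

(b) $U_\ell(y)$ is nondecreasing in $y$ and depends only on the thresholds and parents of stage $\ell$. It is an average of $r$ independent indicators, and
$$\mathbb E U_\ell(y)\le\Big(1-\frac7{8D}\Big)y+\nu.$$

(c) Given all randomness outside stage $\ell$, the mean of $g_\ell(y)$ is at most $D^{8-j}$. Moreover, $g_\ell(y)\le1/(16D)$ except with negligible probability.

*Proof.* See Sec. 7.3. ∎

**Lemma 6.** If stage $\ell\ge1$ has height $j$, its expected number of active nodes is at most
$$2rD^{2j+2}\big(\mathbb E x_{\ell-1}+D^{5-j}\big).$$

*Proof.* See Sec. 7.2. ∎

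**Lemma 7.** If $x_0\le1-\zeta$ except with negligible probability, then the policy has expected influence at most $rD^{L+22}$.

*Proof.* We first show that every stage $\ell$ of height $j$ satisfies
$$\mathbb E x_\ell\le D^{16-j}.\tag{3}$$

Put $\eta=1/(8D)$ and $\mathcal Y=\{(1-\zeta)(1-\eta)^i:0\le i<D^2\}$. For $x\in[0,1-\zeta]$, let $x^+$ be the least element of $\mathcal Y$ that is at least $x$. Then $x^+\le x/(1-\eta)+\nu$. Define
$$\Phi_\ell(x)=\min\Big\{1-\zeta,\frac{U_\ell(x^+)}{1-\eta}\Big\},\qquad z_\ell=\min\Big\{\frac12,\ \max_{y\in\mathcal Y}\frac{g_\ell(y)}\eta\Big\},\qquad z_0=1-\zeta .$$

The maps $\Phi_\ell$ are independent and nondecreasing. Let $\Phi_{i,\ell}=\Phi_\ell\circ\dots\circ\Phi_{i+1}$, with $\Phi_{\ell,\ell}$ the identity. For fixed $x$, Lemma 5(b) gives
$$\mathbb E\,\Phi_{i,\ell}(x)\le\Big(1-\frac1{2D}\Big)^{\ell-i}x+\nu.\tag{4}$$

Except with negligible probability, the following hold for all $\ell$ and all $y\in\mathcal Y$:
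$$x_0\le1-\zeta,\qquad U_\ell(1-\zeta)\le(1-\eta)(1-\zeta),\qquad g_\ell(y)\le\eta/2.$$
The second statement uses Hoeffding's inequality and $r\ge D^3$.

Note that $U+g\le\max\{U/(1-\eta),\,g/\eta\}$. On the event above, induction with Lemma 5(a) therefore gives $x_\ell\le\max\{\Phi_\ell(x_{\ell-1}),z_\ell\}\le1-\zeta$. Nondecreasing maps commute with maxima, so
$$x_\ell\le\max_{0\le i\le\ell}\Phi_{i,\ell}(z_i).\tag{5}$$

Claim (3) is trivial for $j=16$. Let $j\ge17$, so that $\ell>D^2$. The terms of (5) with $i\le\ell-D^2$ have negligible mean, by (4) at $x=1-\zeta$.

For each of the other $D^2$ indices $i$, stage $i$ has height at least $j-1$. By Lemma 5(c), the mean of $z_i$ given the randomness of the later stages is at most $8D\cdot D^2\cdot D^{9-j}=8D^{12-j}$. With $J=\lceil L\log_2D\rceil$, monotonicity gives
$$\Phi_{i,\ell}(z_i)\le\Phi_{i,\ell}(2^{-J})+\sum_{t=1}^{J-1}\Phi_{i,\ell}(2^{-t})\,\mathbf 1[z_i>2^{-t-1}].$$
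Apply Markov's inequality conditionally on the later stages, and then apply (4). The mean of the right side is at most
$$D^{-L}+16JD^{12-j}+\nu\le D^{13-j}.$$
Summing over $i$ proves (3).

It follows that the input of a stage of height $j$ has expected active fraction at most $D^{17-j}$. By Lemma 6, stages $1,\dots,\Lambda$ contribute at most $4LrD^{L+21}$ to the influence. By (3), followers activated through their parents contribute at most $rD^{L+16}$. Testers and the remaining seeds contribute at most $2mN+k$. The total is at most $rD^{L+22}$. ∎

#### 4.3.5 Completing the Proof

*Part (i).* Consider a no-instance and fix all randomness outside stage $0$. The policy then acts as a policy on $N$ disjoint testers. Apply Lemma 2 with $Z_i=1-\mathrm{cost}_i/(2m)$ and $t=\delta/(16m)$. By Lemma 3, the total cost is at least $(c+3\delta/4)N$ except with negligible probability. The total cost is also at most $k+(1-x_0)mN$, so $x_0\le1-\zeta$.

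Lemmas 1(a) and 7 now give $\mathrm{OPT}(k,d)\le rD^{L+22}$. Together with Lemma 4, this separates yes-instances from no-instances by a factor greater than $D^{L-28}$. By (2),
$$D^{L-28}\ge D^{-39}\rho>n^{-\varepsilon}\rho.$$
A polynomial-time policy with factor $n^{-\varepsilon}\rho$ would distinguish the two cases through polynomially many simulations.

*Part (ii).* Take $H$ without arcs and $K=0$, which is a yes-instance. Any fixed set of at most $\lceil k/2\rceil$ seeds gives $x_0\le3/4$. Lemma 7 and subadditivity of $\sigma$ yield $\mathrm{OPT}_0\le2rD^{L+22}$.

Every node belongs to a set of $r\le k$ symmetric copies with no directed path between any two. A lineage contains at most one of these copies, so their influences add. Hence $\sigma(\{v\})\le2D^{L+22}$ for every $v$.

Now turn some isolated nodes into $k$ disjoint out-stars, each with $3D^{L+22}$ nodes and edge weights $1$. There are enough isolated nodes because $L\ge30$. Greedy selects the $k$ centers and obtains at most $3rD^{L+27}$. Lemma 4 still applies, so the ratio is at least $D^{L-28}$. ∎

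### 4.4 Proof of Theorem 2

For $v\notin A$, let $C_A(v)$ be the set reached from $v$ by live paths avoiding $A$, and let $\sigma_A(v)=\mathbb E|C_A(v)|$. Equivalently, $\sigma_A(v)$ is the total weight of the simple paths from $v$ that avoid $A$, including the path of length zero. Put $\chi=2\,\mathrm{OPT}_0/k\ge2$.

**Lemma 8.** There is a fixed set $A$ such that $|A|\le4\,\mathrm{OPT}_0$ and $\sigma_A(v)\le\chi$ for all $v\notin A$. If the network is acyclic, then also $\sigma(A)\le4\,\mathrm{OPT}_0$.

*Proof.* See Sec. 7.4. ∎

Fix this set $A$. Nodes whose lineages meet $A$ contribute at most $\sigma(A)$ to the influence of any policy. It remains to count the other nodes. Maxima over an empty set are taken to be zero.

#### 4.4.1 Arbitrary Networks

If $x_1,\dots,x_q\in C_A(v)$, the simple live paths from $v$ to these nodes form a tree. This tree splits into $2q-1$ edge-disjoint paths, possibly of length zero, arranged along a rooted binary tree with $q$ labeled leaves. There are $(2q-3)!!$ such arrangements.

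The probability that a given tree is live is the product of its weights. Summing over its paths, starting from the leaves, gives
$$\mathbb E|C_A(v)|^q\le(2q-3)!!\,\chi^{2q-1}\le(2q\chi^2)^q.$$
With $q=\lceil\ln n\rceil$, we obtain $\mathbb E\max_v|C_A(v)|\le2eq\chi^2$.

Splitting $A$ into sets of size at most $k$ gives $\sigma(A)\le5\,\mathrm{OPT}_0^2/k$. Therefore
$$\mathrm{OPT}(k,d)\le\sigma(A)+2eqk\chi^2=O(\log n)\cdot\mathrm{OPT}_0^2/k.$$
Multiply this by $\mathrm{OPT}(k,d)\le n$ and take square roots. This proves the first bound.

#### 4.4.2 Acyclic Networks

Let $T=kd$. We may assume $T\le n$, since otherwise the bound is trivial. Fix a deterministic policy. We will bound the gain of each seed using random variables that do not depend on the policy.

**Step 1: Feedback raises the probability of a live path by a limited amount.** Let $X_s$ be the active set at the start of round $s$, including any seed just placed, and let $X_0=\emptyset$. For a node $u$ that is inactive after round $t$, put
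$$\xi_u(t)=\frac1{1-w(X_t,u)}.$$
For a path $P$ of such nodes, let $\xi(P,t)$ be the product of $\xi_u(t)$ over all its nodes except the first. By (1), the conditional probability that $P$ is live is $w(P)\xi(P,t)$. Call $P$ *tame at time $t$* if $\xi(P,t)\le n^{3T}$.

We claim that, with probability at least $1-1/n$, every live path of inactive nodes is tame at every time $t\le T$.

Fix a round $s$ and a node $x$, and condition on the history at the start of the round. Reveal the lineage of $x$ one parent at a time, stopping at an active node or when the lineage ends. At a node $u$, multiply a running product by $\xi_u(s)/\xi_u(s-1)$ if $u$ has no parent in $X_s$, and by $0$ otherwise. By (1), this product is a nonnegative supermartingale starting at $1$. It exceeds $n^3$ with probability at most $n^{-3}$.

If a live path ending at $x$ is not tame, this product exceeds $n^3$ in some round. A union bound over the $nT\le n^2$ pairs $(x,s)$ proves the claim.

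**Step 2: A Dirichlet coupling.** Put
$$\mu=\frac1{3T\ln n},\qquad\lambda=\frac\chi\mu,\qquad\alpha_u=\frac{\sigma_A(u)}\lambda\le\mu\quad(u\notin A).$$
For each $u\notin A$, independently draw a Dirichlet vector $\omega_u$ on the possible values of $p(u)$, including "no parent". Its parameters are $\alpha_u$ times the original probabilities. Then draw $p(u)$ from $\omega_u$. This preserves the law of the parents.

With $\mu_u=\alpha_u/(1+\alpha_u)\le\mu$, the posterior mean is
$$\mathbb E[\omega_u(v)\mid p(u)]=\mu_uw(v,u)+(1-\mu_u)\mathbf 1[p(u)=v].$$
Suppose $u$ and $v$ are inactive after round $t$. By (1), the weighted AM–GM inequality and $\xi_u(t)\ge1$,
$$\mathbb E[\omega_u(v)\mid\text{history}]=w(v,u)\big(\mu_u+(1-\mu_u)\xi_u(t)\big)\ge w(v,u)\,\xi_u(t)^{1-\mu}.\tag{6}$$
The history restricts each parent separately, so the vectors $\omega_u$ remain independent given the history.

Let $\Gamma_v$ be further independent Gamma variables with shape $1/\lambda$ and scale $\lambda$, so each has mean $1$. In reverse topological order, define
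$$Y_v=\Gamma_v+\sum_{u\notin A}\omega_u(v)Y_u\qquad(v\notin A).$$

Splitting a Gamma variable by an independent Dirichlet vector whose parameters sum to its shape produces independent Gamma variables with those parameters as shapes. Also, independent Gamma variables of equal scale add their shapes. Acyclicity gives
$$\alpha_v=\frac1\lambda+\sum_{u\notin A}w(v,u)\alpha_u.$$
Induction in the same order now shows that the unused pieces $\omega_u(v)Y_u$ are independent Gamma variables, and that $Y_v$ has shape $\alpha_v\le1$ and scale $\lambda$. Thus $\mathbb E e^{Y_v/(2\lambda)}\le2$, and Jensen's inequality gives
$$\mathbb E\max_vY_v\le2\lambda\ln(2n).\tag{7}$$

**Step 3: The gain of a seed.** Suppose the policy selects an inactive node $v\notin A$ after round $t$. Let $\mathcal P$ be the set of tame paths from $v$ that avoid $A$ and whose nodes were all inactive just before this selection.

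A tame path has $\xi(P,t)^\mu\le e$. Expanding $Y_v$ over paths and using (6), the conditional expected number of live paths in $\mathcal P$ is
$$\sum_{P\in\mathcal P}w(P)\xi(P,t)\le e\sum_{P\in\mathcal P}w(P)\xi(P,t)^{1-\mu}\le e\,\mathbb E\big[\max_uY_u\mid\text{history}\big].$$

Consider an eventually active node whose lineage avoids $A$. Charge it to the first seed placed on that lineage. The entire lineage was inactive just before this seed was placed. Outside the exceptional event of Step 1, the node is therefore the endpoint of a live path counted above. The exceptional event contributes at most $1$ in expectation. By (7) and Lemma 8,
$$\mathrm{OPT}(k,d)\le\sigma(A)+1+2ek\lambda\ln(2n)\le\big(5+12e\,T\ln n\ln(2n)\big)\mathrm{OPT}_0.$$
This proves the second bound. ∎

## 5 Future Work

**Networks with Cycles.** Theorem 1 and the first bound of Theorem 2 match on arbitrary networks when $kd\ge\sqrt{n/k}$. For shorter campaigns, we have proved a matching upper bound only on acyclic networks. Acyclicity is used in the last assertion of Lemma 8 and in the Gamma recursion. For fixed $d$, the exponent on arbitrary networks remains between $1/3$ and $1/2$.

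**Restricted Networks.** Our hard instances are directed and have large degrees. It would be useful to know whether similar hardness holds for bounded degrees, or which structural conditions permit a constant factor.

## 6 Conclusion

Under LT, adaptive seeding is polynomially hard to approximate for every waiting time considered in Theorem 1, although non-adaptive seeding has a constant factor. On acyclic networks, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time factor is $\min\{kd,\sqrt{n/k}\}$ up to $n^{\varepsilon}$, and greedy attains it. Under full-adoption feedback, the same conclusion holds on all networks.

# Supplementary Material

## 7 Missing Proofs

### 7.1 Proof of Lemma 3

Call an arc $(i,j)$ of $H$ *used* if $p(b_j)=a_i$. The probability that two or more arcs are used is at most $m^4\delta^2/2$. A given arc is the only used arc with probability between $\delta(1-m^2\delta)$ and $\delta$.

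For a yes-instance, go through an ordering with at least $K$ forward arcs, and seed $a_j$ whenever $b_j$ is still inactive. At the end, seed all inactive $b$-nodes. The cost is $m-1$ if the only used arc is forward. It is $m$ if no arc is used or if the only used arc is backward. The expected cost is at most
$$m-K\delta(1-m^2\delta)+m^5\delta^2/2\le c+\delta/m\le c+\delta/8.$$

For a no-instance, we may assume that the policy is deterministic. We may also let it finish by seeding all inactive $b$-nodes, which does not change its cost. When no arc is used, it seeds a node in every pair $\{a_i,b_i\}$. Order the vertices of $H$ by the first time their pairs are seeded in this run.

Suppose $(i,j)$ is the only used arc. Every pair other than pair $j$ still needs a seed. If $j$ precedes $i$, the run agrees with the preceding run until pair $j$ is seeded, so its cost is at least $m$. Thus only forward arcs can save a seed, and there are at most $K-1$ of them. The expected cost is at least
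$$m-(K-1)\delta-m^5\delta^2/2\ge c+7\delta/8.\qquad∎$$

### 7.2 Proof of Lemma 6

Put $\kappa=6+4L\ln D$. Since $\kappa=O(\log m)$, we have
$$(2\kappa/\zeta)^{L+1}=(8\kappa m^7)^{L+1}\le D.\tag{8}$$
The following lemma limits what an adaptive policy can do in a sequence of layers.

**Lemma 9.** Let $X_0,\dots,X_h$ be disjoint nonempty sets in an acyclic network. Suppose that for every $t\ge1$:

- the in-neighbors of each node of $X_t$ are exactly $X_{t-1}$;
- all edges into $X_t$ have the same weight;
- $B\le|X_t|\le D^L$.

Under any full-adoption policy, let $\phi_t$ be the final active fraction of $X_t$, and let $s$ be the number of seeds placed in $X_1\cup\dots\cup X_h$. Then
$$\mathbb E\max_{t\ge1}\phi_t\le\kappa\,\big(\mathbb E\phi_0+\mathbb Es/B\big).$$

*Proof.* Call a step *early* if at most half of each set $X_0,\dots,X_h$ is active when it begins. In an early step, let $\Delta_t$ be the fraction of the inactive nodes of $X_t$ that become active.

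If the seed lies in $X_{t_0}$ with $t_0\ge1$, earlier layers are unchanged by acyclicity, and $\Delta_{t_0}\le2/B$. Otherwise put $t_0=0$ and condition on the outcome in $X_0$. By acyclicity, this outcome does not involve the parents of nodes in later layers. In this case, $\Delta_0$ is at most twice the increase in the active fraction of $X_0$.

By (1), the sequence $(\Delta_t)_{t\ge t_0}$ is a nonnegative supermartingale. For $t\ge1$, its values lie in $\{0\}\cup[D^{-L},1]$. The maximal inequality gives, conditionally,
$$\mathbb E\max_{t\ge1}\Delta_t\le\int_0^1\frac{\Delta_{t_0}}{\max\{x,D^{-L}\}}\,dx=(1+L\ln D)\Delta_{t_0}.$$

Let $M'$ be the largest active fraction among $X_1,\dots,X_h$ after the last early step. A step increases this largest fraction by at most $\max_{t\ge1}\Delta_t$. Summing over early steps yields
$$\mathbb EM'\le2(1+L\ln D)\big(\mathbb E\phi_0+\mathbb Es/B\big).$$
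Finally, $\max_{t\ge1}\phi_t\le2M'+2\phi_0$, because either every step is early or the right side exceeds $1$. ∎

We now prove Lemma 6. Let $M_{-1}=\mathbb Ex_{\ell-1}$, and let $M_0$ be the expected active fraction of the sensors in stage $\ell$. For $1\le i\le j$, the stage has $rD^{j-i}$ rooms of width $D^i$. Let $M_i$ be the average, over these rooms, of the expected largest active fraction of a layer.

Apply Lemma 9 to the sensors of each of the $r$ relays, viewed as one layer over the input, and also to each room. Averaging gives
$$M_i\le\kappa\Big(M_{i-1}+\frac k{rD^j}\Big)\qquad(0\le i\le j).$$
By (2) and (8), every $M_i$ is at most $D(M_{-1}+D^{5-j})$. The stage has at most $2rD^{2j+1}$ nodes, which proves the lemma. ∎

### 7.3 Proof of Lemma 5

**Spoiled relays.** Fix $y$. We classify the relays of stage $\ell$ by induction on their height. A sensor is *spoiled* if its threshold is at most $(1-1/D)y$.

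In a relay of positive height, call a node of its room *clean* if its lineage passes through an output of an unspoiled child. The relay is *unspoiled* if all three conditions below hold, and is spoiled otherwise.

1. At least $\zeta D/2$ of its children are unspoiled.
2. At least a $D^{-2}$ fraction of every layer of its room is clean.
3. All its outputs are clean.

Let $U_\ell(y)$ be the spoiled fraction of the $r$ relays of height $j$. It is nondecreasing in $y$, depends only on stage $\ell$, and is an average of independent indicators.

Let $q_i$ be the probability that a relay of height $i$ is spoiled, so that $q_0=(1-1/D)y$. Suppose $q_{i-1}\le1-\zeta$. By the Chernoff bound, condition 1 fails with probability at most $e^{-\zeta D/8}$.

The fractions of non-clean nodes in successive layers form a nonnegative martingale of mean $q_{i-1}$. Hence condition 2 fails with probability at most $q_{i-1}/(1-D^{-2})$. If condition 2 holds and the room coalesces, then condition 3 holds. Consequently,
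$$q_i\le\frac{q_{i-1}}{1-D^{-2}}+\nu.$$
Since $L$ is constant, induction gives $q_i\le(1-\frac7{8D})y+\nu\le1-\zeta$ for all $i\le j$. This proves (b).

**Cores.** The *core* of an unspoiled sensor is the sensor itself. The core of an unspoiled relay of positive height consists of the clean nodes in its room and the cores of its unspoiled children. Consider the cores of the unspoiled relays of height $j$.

Condition on all sensor thresholds, on which room nodes of stage $\ell$ are clean, and on all randomness outside these cores. Specifying the clean nodes imposes a separate restriction on each parent: a node is clean exactly when its parent is clean in the same room or is an output of an unspoiled child. The parents of room nodes in the cores therefore remain independent. Each is uniform among the core nodes in the preceding layer.

Stop the policy just before any step that would raise the active fraction of the input above $y$. Under our conditioning, this can be decided before the step, because the randomness of all earlier stages is fixed. Until the stop, an unspoiled sensor becomes active only by being seeded.

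The cores thus behave as disjoint LT networks with no incoming edges. Everything else that the policy sees is determined by its seeds and their outcomes in the cores. The stopped policy is therefore a full-adoption policy on these networks.

For an unspoiled relay, let $o$ be the active fraction of its outputs at the end of the stopped run. Define $g_\ell(y)$ as $1/r$ times the sum of $o$ over the unspoiled relays of height $j$. If $x_{\ell-1}\le y$, the policy is never stopped. This proves (a).

**Seeds inside a core.** Suppose a core of height $i$ receives $s$ seeds. We claim that every full-adoption policy satisfies
$$\mathbb Eo\le(2\kappa/\zeta)^iD^{2-i}\,\mathbb Es\le D^{3-i}\,\mathbb Es.\tag{9}$$
The second inequality is (8), and the first is immediate for $i=0$.

For $i\ge1$, apply Lemma 9 to the clean layers of the room, with $X_0$ the outputs of the unspoiled children. Condition 2 allows $B=D^{i-2}$. By condition 1,
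$$\mathbb Eo\le\kappa\Big(\frac2{\zeta D}\sum_{\text{unspoiled children}}\mathbb Eo_{\text{child}}+D^{2-i}\,\mathbb Es_{\text{room}}\Big).$$
The induction hypothesis gives (9). Summing over the cores of height $j$, the conditional mean of $g_\ell(y)$ is at most $D^{3-j}k/r\le D^{8-j}$.

For the tail bound, put $Z=o\cdot\mathbf 1[s\le D^7]$ for each core of height $j$, and put $Z=0$ for each spoiled relay of that height. Applying (9) to a policy truncated after $D^7$ seeds shows that every policy on one core has
$$\mathbb EZ\le D^{10-j}\le D^{-6}.$$
At most $k/D^7\le r/D^2$ cores receive more than $D^7$ seeds. Lemma 2 with $t=1/(32D)$ now gives
$$g_\ell(y)\le D^{-2}+D^{-6}+\frac1{32D}\le\frac1{16D},$$
except with probability $\exp(-2r/(32D)^2)$. This is negligible because $r\ge D^3$, which proves (c). ∎

### 7.4 Proof of Lemma 8

Start with $A_0=\emptyset$. For $i=1,\dots,k$, choose $v_i\notin A_{i-1}$ maximizing $\sigma_{A_{i-1}}(v_i)$, and stop early if no node remains. Let $E_i(x)$ be the event $x\in C_{A_{i-1}}(v_i)$, and let $f_i(x)$ be its probability. Put
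$$A_i=\{x:f_1(x)+\dots+f_i(x)\ge1/2\}.$$
In particular, $v_i\in A_i$.

Let $A$ be the last of these sets, and let $Z=\sum_i\sum_xf_i(x)$. Then $|A|\le2Z$. The choice of the $v_i$ gives $\sigma_A(v)\le Z/k$ for all $v\notin A$. The first two assertions will follow from $Z\le2\,\mathrm{OPT}_0$.

Suppose $E_i(x)$ and $E_j(x)$ both occur, with $j<i$. The simple live path from $v_i$ to $x$ avoids $v_j\in A_{i-1}$. Hence the lineage of $x$ meets $v_i$ before $v_j$, and the path from $v_j$ to $x$ splits at $v_i$. Summing the weights of the two parts gives
$$\Pr[E_i(x)\cap E_j(x)]\le f_j(v_i)f_i(x).$$
Since $v_i\notin A_{i-1}$, we have $\sum_{j<i}f_j(v_i)<1/2$. Bonferroni's inequality yields
$$\Pr\Big[\bigcup_iE_i(x)\Big]\ge\frac12\sum_if_i(x).$$
Summing over $x$ shows that the seeds $v_i$ have influence at least $Z/2$. Thus $Z\le2\,\mathrm{OPT}_0$.

Now suppose the network is acyclic. For $x\notin A$ and $a\in A$, let $h(a,x)$ be the probability that $a$ is the first node of $A$ on the lineage of $x$. It is the total weight of the paths from $a$ to $x$ with no other node in $A$.

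Appending such a path to a path from $v_i$ to $a$ that avoids $A_{i-1}$ produces a simple path that avoids $A_{i-1}$. The decomposition at its last node in $A$ is unique. Therefore
$$\sum_if_i(x)\ge\sum_{a\in A}h(a,x)\sum_if_i(a)\ge\frac12\Pr[\text{the lineage of }x\text{ meets }A].$$
The resulting inequality also holds for $x\in A$, by the definition of $A$. Summing over $x$ gives $\sigma(A)\le2Z\le4\,\mathrm{OPT}_0$. ∎
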